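# The measurement cost of over-selection in compressive hard thresholding pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract:** Compressive Hard Thresholding Pursuit (CHTP) fits the data on $\beta$ candidate indices, keeps $s$ of them and fits again. Its restricted isometry guarantee requires on the order of $\beta\ln(N/\beta)$ measurements in dimension $N$. We ask how many the algorithm actually needs. We consider $m$ noiseless Gaussian measurements with $\beta/s\to\infty$ and $(1+\varepsilon)\beta\le m\le N$. If $m\ge(1+\varepsilon)\sqrt{2s\beta}\ln N$, then with high probability CHTP recovers every $s$-sparse signal from every starting point. If $m\le(1-\varepsilon)\sqrt{2s\beta}\ln N$ and $(\ln N)^4\le s\le N^{o(1)}$, then with high probability some signal and starting point produce a cycle of period two. The threshold is therefore sharp, including its constant, in this range of sparsities. It is caused by oscillation, since there are no spurious fixed points near it.

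**Keywords:** compressive sensing; compressive hard thresholding pursuit; Gaussian matrix; sharp threshold; periodic orbit

**Mathematics Subject Classification:** 94A12, 60B20, 90C26, 65F10.

## 1. Introduction

An $s$-sparse signal $x\in\mathbb R^N$ observed through $y=Ax$, with $A\in\mathbb R^{m\times N}$, can be sought by solving

$$\min_z\ \|y-Az\|_2^2\quad\text{s.t.}\quad\|z\|_0\le s.\tag{1.1}$$

Iterative hard thresholding [1] and Hard Thresholding Pursuit (HTP) [2] work with $s$ indices throughout. Subspace pursuit [3], CoSaMP [4] and two-stage thresholding [5] solve a least-squares problem on a larger set and then prune it. Following Zhao's discussion of the oscillation of hard thresholding [6], Geng, Zhou, Sun and Tang [7] proposed CHTP. It selects the $\beta\ge s$ largest entries of a gradient step, fits them, prunes to $s$ entries and refits. The number $\beta$ is free, and the candidate set need not contain the current support.

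Convergence is proved in [7] under the restricted isometry condition $\delta_{2s+\beta}<0.4715\ldots$. The related guarantees also control every set of columns of the enlarged size. They include $\delta_{2s+l}\le0.35$ for two-stage thresholding with $l$ added indices and sign-valued signals [8], $\delta_{3s}<0.4859$ for subspace pursuit [9], and the restricted strong convexity conditions of [10]. Bounding a restricted isometry constant of order $\beta$ by any constant below one forces $m\gtrsim\beta\ln(N/\beta)$; see the packing arguments in [11, Chapter 10]. In these analyses a temporary candidate thus costs as much as a nonzero entry of the signal. Yet in the experiments of [7], CHTP with $\beta=2s$ keeps working until $\beta$ is close to $m$.

This raises the question: *how many measurements do the extra candidates really cost?* Let $A$ have independent $\mathcal N(0,1/m)$ entries, fix $\varepsilon\in(0,1)$, and assume

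$$\beta/s\to\infty,\qquad(1+\varepsilon)\beta\le m\le N.\tag{1.2}$$

We prove that the following statements hold with probability tending to one.

- If $m\ge(1+\varepsilon)\sqrt{2s\beta}\ln N$, CHTP recovers every $s$-sparse signal from every starting point (Theorem 3.1).
- If $m\le(1-\varepsilon)\sqrt{2s\beta}\ln N$ and $(\ln N)^4\le s\le N^{o(1)}$, CHTP has a cycle of period two for some $s$-sparse signal. If in addition $s\ln N\ll m\le(1-\varepsilon)\sqrt{s\beta}\ln N$, such a cycle can be reached from $x^0=0$ (Theorem 4.1).

For example, when $\beta\sim s\ln N$ and $s$ is in the above range, the threshold is $\sqrt2\,s(\ln N)^{3/2}$, whereas restricted isometry requires order $s(\ln N)^2$. Once $\beta\ge2s(\ln N)^2$, already $(1+\varepsilon)\beta$ measurements suffice.

The mechanism is as follows. The extra columns are chosen for their correlation with the residual, and together they almost reproduce it. This effect is known in variable screening [12]. We show that the residual is the only direction they distort, so the first fit returns approximately $x-c(x-x^n)$ for a scalar $c$. Pruning still finds most of the signal unless $c$ is close to $1$. That happens only if the selection step has just discarded enough correct indices. Consecutive iterations discard disjoint sets, and this produces the constant $\sqrt2$.

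Cartis and Thompson [13] earlier used Gaussian independence to improve on restricted isometry analyses of iterative hard thresholding. Our converse uses three known devices: transfer from a planted model [14], a truncated second moment [15], and the sequential construction of large Gaussian submatrices [16].

We write $\|\cdot\|$ for the Euclidean and operator norms. The set $\mathcal L_k(z)$ indexes $k$ entries of $z$ of largest modulus, with ties broken arbitrarily. The vector $z_J$ is the restriction of $z$ to $J$, extended by zero when needed. The columns of $A$ are $a_j$, and $\Pi_J$ is the orthogonal projection onto $(\operatorname{range}A_J)^\perp$. "With high probability" (w.h.p.) means with probability tending to one. Constants in $O(\cdot)$ and $\asymp$ depend only on fixed parameters such as $\varepsilon$. For a vector, $O(\cdot)$ refers to its Euclidean norm.

Section 2 recalls the algorithm. Section 3 proves recovery above the threshold, and Section 4 constructs the cycles below it.

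## 2. Compressive Hard Thresholding Pursuit

Let $\mathrm{LS}(J)$ minimize $\|y-Az\|$ over vectors supported in $J$. For our matrices it is almost surely unique whenever $|J|\le m$.

---

**Algorithm: CHTP [7].**

Input: $A$, $y$, integers $s\le\beta$, and an $s$-sparse vector $x^0$. For $n=0,1,\dots$ perform:

S1. $U^{n+1}:=\mathcal L_\beta\big(x^n+A^T(y-Ax^n)\big)$ and $u^{n+1}:=\mathrm{LS}(U^{n+1})$.

S2. $T^{n+1}:=\mathcal L_s(u^{n+1})\subseteq U^{n+1}$ and $x^{n+1}:=\mathrm{LS}(T^{n+1})$.

---

Throughout, $y=Ax$, $S:=\operatorname{supp}(x)$ and $|S|\le s$. We put

$$L:=\ln N,\qquad\tau:=\sqrt{2L/m},\qquad\delta:=\tau\sqrt s,\qquad\Lambda:=s\beta\tau^4=\frac{4s\beta L^2}{m^2}.$$

The threshold $m=\sqrt{2s\beta}\,L$ corresponds to $\Lambda=2$. Since $\delta^4=\Lambda s/\beta$, under (1.2) we have $\delta\to0$ whenever $\Lambda$ is bounded.

## 3. Convergence analysis

We start with two standard facts.

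**Lemma 3.1.** *(i) [17] Let $\Gamma$ be a $p\times q$ standard Gaussian matrix. Each of the bounds $\|\Gamma\|\le\sqrt p+\sqrt q+t$ and, for $p\ge q$, $\sigma_{\min}(\Gamma)\ge\sqrt p-\sqrt q-t$ fails with probability at most $e^{-t^2/2}$.*

*(ii) [18] A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$.*

The effect of the extra columns is described by the following inner product.

**Definition 3.1.** *For a unit vector $r\in\mathbb R^m$ and $\kappa>0$, let*

$$[v,v']_{r,\kappa}:=\langle v,v'\rangle-(1-1/\kappa)\langle v,r\rangle\langle v',r\rangle,\qquad[v]_{r,\kappa}:=[v,v]_{r,\kappa}^{1/2}.$$

We omit the subscripts when they are clear.

**Lemma 3.2.** *Fix a subspace $V\subseteq\mathbb R^m$ of dimension $d$, a unit vector $r\in V$, and $\zeta\in\mathbb R^k$ with $1\le k\le m/(1+\varepsilon)$. Let $B=r\zeta^T+Z$, where $Z$ has independent $\mathcal N(0,(I-rr^T)/m)$ columns, and let $\Pi$ project onto $(\operatorname{range}B)^\perp$. Put*

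$$\theta:=1-k/m,\qquad\kappa:=\theta+\|\zeta\|^2.$$

*If $t\ge1$ and $\rho:=\sqrt{(d+t)/m}$ is sufficiently small, then with probability $1-O(e^{-t})$,*

$$\langle v,\Pi v'\rangle=\theta[v,v']_{r,\kappa}+O(\rho)[v]_{r,\kappa}[v']_{r,\kappa}\quad\text{for all }v,v'\in V,\tag{3.1}$$

*and $\|w\|=O(\operatorname{dist}(Bw,V))$ for all $w\in\mathbb R^k$.*

*Proof.* After an orthogonal change of coordinates in $\mathbb R^k$,

$$B=\big(\|\zeta\|r+Z_1,\ Z'\big),\tag{3.2}$$

where $(Z_1,Z')$ has the law of $Z$. Let $\chi$ be the component of $Z_1$ orthogonal to $\operatorname{range}Z'$, and let $\hat\chi=\chi/\|\chi\|$. Let $\Pi_0$ project onto $r^\perp\cap(\operatorname{range}Z)^\perp$. The range of $\Pi$ is the orthogonal sum of the range of $\Pi_0$ and the line through $\|\chi\|r-\|\zeta\|\hat\chi$. Hence, for $v=\alpha r+v_\perp$ with $v_\perp\perp r$,

$$\|\Pi v\|^2=\|\Pi_0v_\perp\|^2+\frac{\big(\alpha\|\chi\|-\|\zeta\|\langle\hat\chi,v_\perp\rangle\big)^2}{\|\chi\|^2+\|\zeta\|^2}.\tag{3.3}$$

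The variable $m\|\chi\|^2$ is chi-squared with $m-k$ degrees of freedom. The range of $\Pi_0$ and the line through $\chi$ are uniformly distributed in $r^\perp$. For each of them we may instead take a coordinate subspace and realize $V\cap r^\perp$ as the range of a Gaussian matrix. Applying Lemma 3.1(i) to this matrix and to the relevant rows gives, with probability $1-O(e^{-t})$ and uniformly on $V$,

$$\|\chi\|^2=\theta+O(\rho),\qquad\|\Pi_0v_\perp\|^2=(\theta+O(\rho))\|v_\perp\|^2,\qquad\langle\hat\chi,v_\perp\rangle=O(\rho)\|v_\perp\|.$$

Since $\theta\ge\varepsilon/(1+\varepsilon)$, the last term of (3.3) equals

$$\big((1+O(\rho))\alpha\sqrt{\theta/\kappa}+O(\rho)\|v_\perp\|\big)^2.$$

As $[v]^2=\|v_\perp\|^2+\alpha^2/\kappa$, this proves (3.1) for $v=v'$, and polarization gives the general case. Finally, the projection of $B$ onto $V^\perp$ is an $(m-d)\times k$ Gaussian matrix, so Lemma 3.1(i) gives the last assertion. □

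The next lemma makes this estimate uniform over all signals. The point is that CHTP can select only $N^{O(s)}$ candidate sets, however large $\beta$ is.

**Lemma 3.3.** *Assume (1.2) and $\Lambda=O(1)$. W.h.p. the following hold.*

*(a) $\|A_J^TA_J-I\|=O(\delta)$ whenever $|J|\le3s$.*

*(b) Let $l\in\{s,\beta+2s\}$, and let $P,R$ be disjoint with $|P|+|R|\le l$. Then $\|A_P^Tv\|\le(1+o(1))\tau\sqrt l\,\|v\|$ for all $v\in\operatorname{range}A_R$.*

*(c) Let $|J|=2s$ and let $r\in\operatorname{range}A_J$ be a unit vector. Let $E$ consist of $k$ indices outside $J$ with the largest $|\langle a_j,r\rangle|$, where $1\le k\le\beta$, and put $\theta=1-k/m$. There is $\kappa\in[\theta,\,1+(1+o(1))\beta\tau^2]$ such that*

$$\|\Pi_Ev\|^2=(1+O(\delta))\,\theta\,[v]^2_{r,\kappa}\quad(v\in\operatorname{range}A_J),\qquad\|w\|=O(\|\Pi_JA_Ew\|)\quad(w\in\mathbb R^E).$$

*Proof.* Part (a) follows from Lemma 3.1(i) with $t^2=8sL$ and a union bound.

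For (b), condition on $A_R$. The restriction of $\sqrt mA_P^T$ to $\operatorname{range}A_R$ is a standard Gaussian matrix. Apply Lemma 3.1(i) with $t^2=2l(L+\sqrt L)$ and sum over at most $(2N+1)^l$ pairs.

For (c), choose for each $J$ an $N^{-4}$-net of the unit sphere of $\operatorname{range}A_J$, depending only on $A_J$ and having at most $(3N^4)^{2s}$ points. There are at most $N^{11s}$ pairs $(J,r_0)$ with $r_0$ in the net.

For such a pair, the numbers $|\langle a_j,r_0\rangle|$, $j\notin J$, are independent with density at most $\sqrt m$. The probability that $8s$ of them lie in a common interval of length $4N^{-4}$ is at most

$$N^{8s}\big(4\sqrt m\,N^{-4}\big)^{8s-1}\le N^{-13s}.$$

W.h.p. this occurs for no pair.

Now let $r$ and $E$ be as in (c). Take a net point $r_0$ within $N^{-4}$ of $r$, and let $E_0$ be its set of $k$ largest correlations outside $J$. By (a), all columns have norm at most $2$. So for $i\in E\setminus E_0$ and $j\in E_0\setminus E$,

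$$0\le|\langle a_j,r_0\rangle|-|\langle a_i,r_0\rangle|\le4N^{-4}.$$

It follows that $E$ and $E_0$ differ in fewer than $8s$ indices.

There are at most $N^{21s}$ triples $(J,r_0,E)$ with this last property. Given $A_J$ and the numbers $\langle a_j,r_0\rangle$, the admissible sets $E$ are fixed, and each $A_E$ has the form in Lemma 3.2. Apply that lemma to all triples with $t=22sL$, so that $\rho=O(\delta)$. This gives (c) with $[\cdot]_{r_0,\kappa}$ in place of $[\cdot]_{r,\kappa}$, and the bound on $\kappa$ follows from (b). Since $\kappa=O(L)$, replacing $r_0$ by $r$ causes a relative error $O(LN^{-4})=O(\delta)$. □

For the rest of this section we work on the event of Lemma 3.3. All estimates are uniform in the signal and in the iteration. For $n\ge1$ put $h^n:=x-x^n$ and $r^n:=Ah^n$. The normal equations give

$$h^n_{T^n}=\big[(I-A^TA)h^n\big]_{T^n}.\tag{3.4}$$

Together with (a), this yields

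$$\|h^n_{T^n}\|=O(\delta)\|r^n\|,\qquad\|r^n\|=(1+O(\delta))\|x_{S\setminus T^n}\|.\tag{3.5}$$

When $r^n\ne0$, we measure the correct indices discarded in S1 by

$$P^n:=\big(S\cap\operatorname{supp}(x^n)\big)\setminus U^{n+1},\qquad\ell_n:=\beta\tau^3\,\frac{\|h^n_{P^n}\|_1}{\|r^n\|}.$$

**Lemma 3.4.** *Assume (1.2) and $\Lambda=O(1)$. Let $n\ge1$ and $r^n\ne0$.*

*(i) $\|x_{(S\cap T^n)\setminus T^{n+1}}\|=O(\delta)\|r^n\|$ and $\|r^{n+1}\|\le(1+O(\delta))\|r^n\|$.*

*(ii) If $\ell_n\le1-\gamma$ for a fixed $\gamma>0$, then $\|r^{n+1}\|=O(\delta)\|r^n\|$.*

*Proof.* Write $h,r,T,U,u,T'$ for $h^n,r^n,T^n,U^{n+1},u^{n+1},T^{n+1}$, and scale so that $\|r\|=1$. Choose $J\supseteq S\cup T$ with $|J|=2s$, and put

$$E:=U\setminus J,\qquad Q:=J\setminus U,\qquad g:=A^Tr,\qquad z:=x^n+g.$$

The set $E$ is of the type in Lemma 3.3(c), and $|E|\ge\beta-2s$. By (b),

$$|z_i|\le\min_{j\in E}|z_j|\le(1+o(1))\tau\qquad(i\notin U).\tag{3.6}$$

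Thus $z_Q=O(\delta)$. We also have $g_T=0$, $g=z$ outside $T$, and $(z-x)_J=(g-h)_J=O(\delta)$. Hence $g_Q$, $x_Q$ and $h_Q$ are all $O(\delta)$.

Take $\kappa$ from (c), and note that $\kappa\delta^2=O(1)$. Define

$$\phi(c):=\|x_Q-ch_Q\|^2+c^2/\kappa,$$

and let $c^*$ be its minimizer. Then $\phi(c^*)\le\phi(0)=O(\delta^2)$.

The vector $w:=x-u_J$ minimizes $\|\Pi_EAw\|$ over $w\in\mathbb R^J$ with $w_Q=x_Q$, and the minimum is $\|y-Au\|$. With $c:=\langle Aw,r\rangle$,

$$[Aw]^2=\|A(w-ch)\|^2+c^2/\kappa\ge(1-O(\delta))\phi(c).\tag{3.7}$$

For the competitor $c^*h+v$, where $v:=x_Q-c^*h_Q$, we have $\langle g,v\rangle=O(\delta)\|v\|$. Therefore

$$[A(c^*h+v)]^2\le\|Av\|^2+(c^*+\langle g,v\rangle)^2/\kappa\le(1+O(\delta))\phi(c^*).$$

By (c) and the minimality of $w$,

$$[Aw]^2\le(1+O(\delta))\phi(c^*)=O(\delta^2).\tag{3.8}$$

From (3.7) and (3.8) we obtain $w-ch=O(\delta)$, $c=O(1)$, and

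$$(c-c^*)^2\le\kappa\big(\phi(c)-\phi(c^*)\big)=O(\kappa\delta^3)=o(1).\tag{3.9}$$

Moreover $y-Au=O(\delta)$. Applying $\Pi_J$ to this vector and using (c) gives $u_E=O(\delta)$. In view of (3.5),

$$u=\tilde x+O(\delta),\qquad\tilde x:=x_{S\cap T}+(1-c)x_{S\setminus T}.$$

The choice of $T'$ gives $\|u_{S\setminus T'}\|\le\|u_{T'\setminus S}\|$, so $\|\tilde x_{S\setminus T'}\|\le2\|u-\tilde x\|$. This means that

$$\|x_{(S\cap T)\setminus T'}\|=O(\delta),\qquad|1-c|\,\|x_{S\setminus(T\cup T')}\|=O(\delta).\tag{3.10}$$

The first bound and (3.5) prove (i).

For (ii), direct minimization gives

$$1-c^*=\frac{1-\kappa\langle x^n_Q,h_Q\rangle}{1+\kappa\|h_Q\|^2}.$$

The denominator is $O(1)$. For $i\notin S$ we have $x_i^nh_i\le0$, and for $i\in P^n$ we have $x_i^n=z_i$. Thus (3.6) and the bound on $\kappa$ yield

$$\kappa\langle x^n_Q,h_Q\rangle\le(1+o(1))(1+\beta\tau^2)\,\tau\|h_{P^n}\|_1=\ell_n+o(1),$$

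where we used $\tau\|h_{P^n}\|_1=O(\delta^2)$. By (3.9), $1-c$ is bounded below by a positive constant. Now (3.10) and (3.5) prove (ii). □

The recovery theorem follows by bounding $\ell_n+\ell_{n+1}$.

**Theorem 3.1.** *Let $A$ have independent $\mathcal N(0,1/m)$ entries. Assume (1.2) and*

$$m\ge(1+\varepsilon)\sqrt{2s\beta}\,\ln N.$$

*There is $\rho=\rho(\varepsilon)<1$ such that w.h.p., for every $s$-sparse $x$ and every starting point, CHTP with $y=Ax$ satisfies*

$$\|y-Ax^{n+2}\|\le\rho\,\|y-Ax^n\|\qquad(n\ge1)$$

*and reaches $x$ in finitely many iterations.*

*Proof.* Here $\Lambda\le2/(1+\varepsilon)^2$. If $r^n=0$, then $x^n=x$ by (a), and all later iterates equal $x$. Otherwise scale so that $\|r^n\|=1$, and fix a small $\eta>0$. If $\|r^{n+1}\|\le1-\eta^2$, Lemma 3.4(i) gives $\|r^{n+2}\|\le1-\eta^2/2$.

Suppose that $\|r^{n+1}\|>1-\eta^2$, and let $R:=S\setminus(T^n\cup T^{n+1})$. By (3.5) and Lemma 3.4(i), $h^{n+1}=x_R+O(\delta)$, so $\|x_R\|\ge1-\eta^2-o(1)$. Since $h^n_R=x_R$ and $\|h^n\|=1+o(1)$, it follows that $\|h^n-x_R\|\le2\eta$.

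The set $P^n$ is disjoint from $U^{n+1}$, whereas $P^{n+1}\subseteq T^{n+1}\subseteq U^{n+1}$. Hence $P^n$, $P^{n+1}$ and $R$ are pairwise disjoint subsets of $S$. With $P:=P^n\cup P^{n+1}$, (3.4) and (a) give

$$h^n_{P^n}+h^{n+1}_{P^{n+1}}=-A_P^TAx_R+O(\eta\delta),$$

with a constant independent of $\eta$. By (b) with $l=s$, this vector has norm at most $(1+O(\eta))\delta$. Therefore

$$\ell_n+\ell_{n+1}\le(1+O(\eta))\,\beta\tau^3\sqrt s\,\delta=(1+O(\eta))\Lambda\le\frac2{1+\varepsilon},$$

provided $\eta$ is small in terms of $\varepsilon$. Lemma 3.4(ii) applies to one of the two iterations and Lemma 3.4(i) to the other, so $\|r^{n+2}\|=O(\delta)$.

Thus $\rho=1-\eta^2/2$ works. Since $r^n$ is determined by $T^n$, it takes finitely many values and must eventually vanish. □

On the same scale, an iteration that discards nothing in S1 always contracts.

**Corollary 3.1.** *Assume (1.2) and $m\ge c_0\sqrt{s\beta}\ln N$ for any fixed $c_0>0$. W.h.p., for every $s$-sparse $x$:*

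*(i) $x$ is the only fixed point of CHTP.*

*(ii) The two-stage rule of [5, 8], in which $U^{n+1}$ consists of $T^n$ and the $\beta-s$ largest entries of $|A^Tr^n|$ outside $T^n$, satisfies $\|r^{n+1}\|=o(1)\|r^n\|$ for $n\ge1$ and recovers $x$.*

*Proof.* The proof of Lemma 3.4 uses the selection rule only through the form of $E$ and (3.6). Both remain valid for the two-stage rule. For that rule, and at a fixed point of CHTP, $P^n=\emptyset$. Apply Lemma 3.4(ii). □

## 4. Oscillation below the threshold

By Corollary 3.1, a counterexample near the threshold cannot be a fixed point. We construct a cycle for a matrix with slightly correlated columns and transfer it to the Gaussian matrix.

For a covariance matrix $\Sigma$ indexed by a set $J$ of columns, the *planted model* has independent rows with law $\mathcal N(0,\operatorname{diag}(\Sigma,I)/m)$.

**Lemma 4.1.** *Suppose that $\tau\to0$ and $\ln m=o(L)$. Let $\Sigma=I+\Delta$ have size at most $m$, and assume that for a fixed $\gamma\in(0,1)$,*

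$$\|\Delta\|\to0,\qquad\max_j|\Delta_{jj}|=O(\tau^2),\qquad\max_j\sum_{i<j}\Delta_{ij}^2\le(1-\gamma)\tau^2.\tag{4.1}$$

*After a uniformly random permutation of its columns, the planted matrix is at total variation distance $o(1)$ from the matrix with independent $\mathcal N(0,1/m)$ entries.*

*Proof.* We plant the columns one at a time. The $j$th planted column is $a_j=\sigma\xi'+\rho\xi$, where $\xi,\xi'$ are independent $\mathcal N(0,I/m)$ vectors and $\sigma\xi'$ is the conditional mean given the earlier columns. By (4.1),

$$\sigma^2\le(1-\gamma+o(1))\tau^2,\qquad\rho^2=\Sigma_{jj}-\sigma^2=1+O(\tau^2).$$

Its conditional density $\varphi$ with respect to $\mathcal N(0,I/m)$ satisfies

$$\ln\varphi(a_j)=-m\ln\rho+\frac m2\Big((\rho^2-1)\|\xi\|^2+\sigma^2\|\xi'\|^2+2\sigma\rho\langle\xi,\xi'\rangle\Big).$$

Outside an event of probability $O(m^{-2})$, both squared norms are $1+o(1)$ and $\langle\xi,\xi'\rangle=O(\sqrt{\ln m/m})$. Then $\ln\varphi(a_j)\le(1-\gamma+o(1))L$, and so $\varphi(a_j)\le M:=N^{1-\gamma/2}$.

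Compare the models with $j-1$ and with $j$ planted columns, revealing the first $j-1$ columns and their positions. The likelihood ratio is the average of $\varphi$ over the remaining $N-j+1$ columns. Under the first model, $\varphi\mathbf 1_{\{\varphi\le M\}}$ has conditional variance at most $M$, and $\varphi\mathbf 1_{\{\varphi>M\}}$ has mean $O(m^{-2})$. The distance between the two models is therefore $O(\sqrt{M/N}+m^{-2})$. Summing over $j$ gives $O(mN^{-\gamma/4}+m^{-1})=o(1)$. □

The main construction allows a step size $\mu$, meaning that S1 uses $x^n+\mu A^T(y-Ax^n)$. We will need this when we add large entries to the signal.

**Lemma 4.2.** *Assume (1.2) and*

$$\ln m=o(L),\qquad m/L^4\to\infty,\qquad\delta\to0,\qquad\Lambda\ge2(1+\varepsilon),\qquad\mu=1+o(\delta).\tag{4.2}$$

*There are a set $J$ with $|J|\le2s$, a covariance matrix $\Sigma$ on $J$ satisfying (4.1), and distinct sets $T_1,T_2\subset J$ of size $s$ with the following property. W.h.p. in the planted model there is an $s$-sparse $x$, supported in $J$ and depending only on $A_J$, for which the iteration exchanges $x^{[1]}:=\mathrm{LS}(T_1)$ and $x^{[2]}:=\mathrm{LS}(T_2)$ without ties. Moreover,*

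$$\|x\|=1+o(1),\qquad\|x^{[i]}\|=O(\delta),\qquad\min_{j\in T_i}|x_j^{[i]}|\ge(1-o(1))\tau.$$

*Proof.* Put $\nu:=\sqrt{s/m}=\delta/\sqrt{2L}$. From $\Lambda=\delta^2\beta\tau^2\ge2$ and $\beta\le m$ we get

$$\frac1{\beta\tau^2}\le\delta^2,\qquad\frac1L\le\delta^2,\qquad\beta\tau^2\nu^2\le\delta^2,\qquad m\nu^4\ge\frac m{4L^4}\to\infty.\tag{4.3}$$

In particular $s\to\infty$.

**Step 1. The blocks and the selection level.** Fix $\eta\in(0,1/2)$ such that

$$\big((1+\varepsilon)(1-2\eta)\big)^{-2}+\eta<1.\tag{4.4}$$

Let $J$ consist of five blocks, in the order $R_0,D,R_1,P_1,P_2$, with

$$|P_1|=|P_2|=p:=\lfloor(\tfrac12-\eta)s\rfloor,\quad|D|=s-p,\quad|R_1|=\lfloor\eta s\rfloor,\quad|R_0|=s-2p-|R_1|.$$

Put $R:=R_0\cup R_1$, $T_i:=D\cup P_i$, $F:=J\setminus P_1$, $k:=\beta-|F|$ and $\theta:=1-k/m$.

The signal will be supported in $R\cup P_1\cup P_2$. Almost all its energy will lie on $R$, which is selected and then pruned at every iteration.

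Let $\mathbf d,\mathbf p_1,\mathbf p_2$ be the normalized indicators of $D,P_1,P_2$. Let $\mathbf e$ be the nonnegative unit vector on $R$ that is constant on $R_0$ and on $R_1$, with $\|\mathbf e_{R_0}\|^2=|D|/(|D|+|R_1|)$.

Consider $N-|J|$ independent $\mathcal N(0,1/m)$ variables $X_j$, and define $\tau_0$ by

$$(N-|J|)\,\mathbb P(|X_1|>\tau_0)=k.$$

Since $\ln k=o(L)$, we have $\tau_0\sim\tau$. The number of $|X_j|$ above $\tau_0(1\pm1/L)$ is binomial with mean $(e^{\mp2}+o(1))k$. So w.h.p. the $k$th and $(k+1)$st largest moduli are $\tau_0(1+O(1/L))$, and the largest is at most $\tau$.

Let $\zeta$ collect the $k$ variables of largest modulus. Then $\|\zeta\|^2\sim\beta\tau^2$ w.h.p., and $\operatorname{Var}\|\zeta\|\le1/m$ by Lemma 3.1(ii). By (4.3), w.h.p.

$$\kappa:=\theta+\|\zeta\|^2=(1+O(\nu^2))\bar\kappa,\qquad\bar\kappa:=\theta+(\mathbb E\|\zeta\|)^2\sim\beta\tau^2.\tag{4.5}$$

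**Step 2. The covariance.** Define three numbers of order $\delta$:

$$a:=\tau\sqrt{|D|+|R_1|/2},\qquad c:=\tau\sqrt{\eta p},\qquad\omega:=(1-c/2)\tau_0\sqrt p.$$

Write $v\odot w:=vw^T+wv^T$. For $b\in[-\delta,\delta]$, to be chosen shortly, let

$$\Sigma=I+\Delta,\qquad\Delta:=a\,\mathbf e\odot\mathbf d-b\,\mathbf e\odot(\mathbf p_1+\mathbf p_2)-c\,\mathbf p_1\odot\mathbf p_2.$$

With $t:=(\omega+b)/(1-c)$, put

$$\bar x:=\mathbf e+t(\mathbf p_1+\mathbf p_2),\qquad\bar h:=\bar x-a\mathbf d-\omega\mathbf p_1.$$

Multiplication gives

$$\bar g:=\Sigma\bar h=g_0\mathbf e+(1+c)\omega\,\mathbf p_2,\qquad g_0:=1-a^2-b(b+ct+t).$$

Both $g_0$ and $\bar f:=\langle\bar h,\bar g\rangle$ equal $1+O(\delta^2)$. Define $\lambda$ and $\bar v$ by the linear equations

$$\bar v=-\omega\mathbf p_1+\omega\big((1+c)\lambda-c\big)\mathbf p_2,\qquad\lambda=\frac1{\bar\kappa}+\Big(1-\frac1{\bar\kappa}\Big)\frac{\langle\bar g,\bar v\rangle}{\bar f}.\tag{4.6}$$

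The solution is continuous in $b$, and $\lambda=1/\bar\kappa+O(\delta^3)=O(\delta^2)$. We choose $b$ so that

$$(\Sigma\bar v)_F=\lambda\bar g_F.\tag{4.7}$$

This identity holds automatically on $D$ and $P_2$. On $R$ it reads

$$b=\frac{\lambda g_0}{\omega(1+c)(1-\lambda)}.$$

The right side is $1/(\bar\kappa\omega)+O(\delta^2)$ uniformly in $b$, and

$$0<\frac1{\bar\kappa\omega}\sim\frac{\tau\sqrt p}{p\beta\tau^4}\le\frac{(1+o(1))\,\tau\sqrt p}{(1+\varepsilon)(1-2\eta)}.$$

It therefore maps $[-\delta,\delta]$ continuously into itself and has a fixed point $b$. By (4.4), this fixed point satisfies $b^2+c^2\le(1-\gamma)p\tau^2$ for some fixed $\gamma>0$.

For $j$ in the five successive blocks, $\sum_{i<j}\Delta_{ij}^2$ equals

$$0,\qquad\frac{a^2}{|D|+|R_1|},\qquad\frac{a^2}{|D|+|R_1|},\qquad\frac{b^2}p,\qquad\frac{b^2+c^2}p.$$

Also $\Delta_{jj}=0$ and $\|\Delta\|=O(\delta)$. Hence (4.1) holds, after decreasing $\gamma$ if necessary.

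**Step 3. The signal.** From now on all estimates hold w.h.p. Write $G:=A_J^TA_J=\Sigma+\Xi$. Lemma 3.1(i) gives $\|\Xi\|=O(\nu)$. For fixed unit vectors $v,v'$, the variable $\langle v,\Xi v'\rangle$ is centered with variance $O(1/m)$, so it is $O(\nu^2)$ by (4.3).

Let $W$ be the five-dimensional space of vectors that are constant on each block. The symbol $\mathcal E$ denotes any vector of norm $O(\nu)$ whose projection onto $W$ has norm $O(\nu^2)$. Thus $\Xi v=\|v\|\mathcal E$ for $v\in W$. Restriction to a union of blocks preserves this class, and $\Delta$ vanishes on $W^\perp$.

Set

$$\xi:=\Xi\mathbf e,\qquad x:=\bar x-\xi_{P_1\cup P_2}.$$

The model and the definition of $x$ are symmetric in $P_1$ and $P_2$. It therefore suffices to prove that $x^{[1]}$ is mapped to $x^{[2]}$.

Put $h:=x-x^{[1]}=\bar h+h'$, $r:=Ah$, $g:=Gh$ and $f:=\|r\|^2$. Outside $T_1$ we have $h'=-\xi_{P_2}$. On $T_1$, both $g$ and $\bar g$ vanish, so

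$$h'_{T_1}=-\big[\Xi\bar h+(\Delta+\Xi)h'\big]_{T_1}.$$

Taking norms gives $h'=O(\nu)$. Projecting onto $W$ then gives $h'=\mathcal E$. Consequently,

$$g=\bar g+\mathcal E,\qquad g=\bar g+\xi+h'+O(\delta\nu),\qquad f=\bar f+O(\nu^2).\tag{4.8}$$

Restricting to the blocks, we obtain

$$x_D^{[1]}=a\mathbf d+O(\nu),\qquad x^{[1]}_{P_1}=\omega\mathbf p_1-\rho,\qquad g_{P_2}=(1+c)\omega\mathbf p_2+O(\delta\nu),\tag{4.9}$$

where $\rho:=(\xi+h')_{P_1}$ is of type $\mathcal E$ and has norm $O(\delta\nu)$.

Let $\hat r:=r/\|r\|$. Given $A_J$, the numbers $\langle a_j,\hat r\rangle$, $j\notin J$, are distributed as the $X_j$ of Step 1. Let $E$ index the $k$ largest in modulus, so that $\zeta=A_E^T\hat r$, and let $u:=\mathrm{LS}(F\cup E)$.

We also need entrywise bounds. Let $\Omega$ be an orthogonal map of $\mathbb R^J$ that preserves each block and fixes $W$ pointwise. Replacing $A_J$ by $A_J\Omega$ preserves the law of $A$ and leaves $y$, $r$ and $E$ unchanged. It multiplies each vector $v\in\mathbb R^J$ constructed in this proof by $\Omega^T$. On each block, such a vector is therefore a constant plus a zero-sum vector with uniformly distributed direction. All blocks have size of order $s$, so

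$$\|v\|_\infty=O\big(\sqrt{\ln m/s}\big)\|v\|=o(\tau/\nu)\|v\|.\tag{4.10}$$

**Step 4. The candidate set is $F\cup E$.** Let $z:=x^{[1]}+\mu A^Tr$. By (4.8)–(4.10),

$$\begin{aligned}
z_i&\asymp s^{-1/2}=\tau/\delta&&(i\in R),\\
z_i&=\tau\sqrt{1+|R_1|/(2|D|)}+o(\tau)&&(i\in D),\\
z_i&=(1+c/2)\tau_0+o(\delta\tau)&&(i\in P_2),\\
z_i&=(1-c/2)\tau_0+o(\delta\tau)&&(i\in P_1).
\end{aligned}$$

Outside $J$, the $k$th and $(k+1)$st largest moduli are

$$\mu\sqrt f\,\tau_0(1+O(1/L))=\tau_0+o(\delta\tau).$$

Since $c\asymp\delta$ and $|F|+k=\beta$, we have $\mathcal L_\beta(z)=F\cup E$.

**Step 5. The fitted coefficients on $J$.** For $v,v'\in\mathbb R^J$ define

$$q(v,v'):=\langle Av,\Pi_EAv'\rangle,\qquad q_0(v,v'):=[Av,Av']_{\hat r,\kappa}=\langle v,Gv'\rangle-\Big(1-\frac1\kappa\Big)\frac{\langle g,v\rangle\langle g,v'\rangle}f.$$

Put $v^0:=\bar v+\rho$. Then $v^0_{P_1}=-x^{[1]}_{P_1}$, so

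$$u_J=x^{[1]}+v^0+w\quad\text{with }w\in\mathbb R^F.$$

The normal equations for $u$ are

$$q(w,v)=q(h-v^0,v)\qquad(v\in\mathbb R^F).\tag{4.11}$$

We first show that their right side is small. For $v\in\mathbb R^F$ we have $q_0(h-v^0,v)=\langle\psi,v\rangle$, where

$$\psi:=(\lambda'g-Gv^0)_F,\qquad\lambda':=\frac1\kappa+\Big(1-\frac1\kappa\Big)\frac{\langle g,v^0\rangle}f.$$

As $g_{P_1}=0$, (4.8) gives $\langle g,v^0\rangle=\langle\bar g,\bar v\rangle+O(\delta\nu^2)$. Comparison with (4.5) and (4.6) yields $\lambda'-\lambda=O(\delta\nu^2)$. Also, $(G\rho)_F=((\Delta+\Xi)\rho)_F=O(\delta\nu^2)$. Hence, by (4.7),

$$\psi=\big[(\lambda'-\lambda)g+\lambda(g-\bar g)-\Xi\bar v-G\rho\big]_F=\delta\,\mathcal E.$$

In particular, $\psi=O(\delta\nu)$ and $\langle\psi,h_F\rangle=O(\delta\nu^2)$.

Condition on $A_J$ and the numbers $\langle a_j,\hat r\rangle$, and apply Lemma 3.2 to $A_E$ twice. On $\operatorname{range}A_J$, with deviation parameter $s$, the relative error in (3.1) is $O(\nu)$. On the span of $r$, $Av^0$ and $Ah_F$, with deviation parameter $m\nu^4$, it is $O(\nu^2)$. Since $[A(h-v^0)]=O(\delta)$ by (4.3), equation (4.11) gives

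$$q(w,v)=O(\delta\nu)\|v\|\quad(v\in\mathbb R^F),\qquad q(w,h_F)=O(\delta\nu^2).\tag{4.12}$$

Because $\langle g,h_F\rangle=f\neq0$, we may write $w=\alpha h_F+w^*$ with $w^*\in\mathbb R^F$ and $\langle g,w^*\rangle=0$. Put $\sigma^2:=\|h_{P_1}\|^2+1/\kappa$. By (4.3), $\nu/\sigma\le\nu\sqrt\kappa=O(\delta)$. The vector $A(w^*-\alpha h_{P_1})$ is orthogonal to $r$, so

$$q(w,w)\asymp q_0(w,w)=\alpha^2f/\kappa+\|A(w^*-\alpha h_{P_1})\|^2\asymp\alpha^2\sigma^2+\|w^*\|^2.$$

In the same way, $q(h_F,h_F)\asymp q_0(h_F,h_F)\asymp\sigma^2$. On the other hand, (4.12) gives

$$q(w,w)=O\big(\delta\nu^2|\alpha|+\delta\nu\|w^*\|\big).$$

Since $\nu=O(\sigma)$, it follows that $w^*=O(\delta\nu)$.

The vectors $w^*$ and $h_{P_1}$ have disjoint supports, so

$$q_0(w^*,h_F)=-\langle w^*,Gh_{P_1}\rangle=O(\delta\sigma\|w^*\|).$$

By (3.1), the same bound holds for $q(w^*,h_F)$. The second estimate in (4.12) now yields

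$$\alpha=O\big(\delta\nu^2/\sigma^2+\delta^2\nu/\sigma\big)=O(\delta^3).$$

We have $\|h\|_\infty=O(s^{-1/2})=O(\tau/\delta)$, and (4.10) applies to $w^*$. Thus $\|w\|_\infty=o(\delta\tau)$, and we conclude that

$$\min_{i\in D}|u_i|\ge\tau,\qquad\min_{i\in P_2}|u_i|=(1+o(1))c\tau,\qquad\|u_R\|_\infty=o(\delta\tau).\tag{4.13}$$

**Step 6. The fitted coefficients on $E$.** The vector $u_E$ is the least-squares coefficient vector of $Y:=A(h-v^0-w)=r+O(\delta)$ on $A_E$. Write $u_E=\alpha_0\zeta/\|\zeta\|+u'$ with $u'\perp\zeta$. Then

$$\alpha_0\|\zeta\|=\langle\hat r,A_Eu_E\rangle=O(1).$$

So $\alpha_0=O(\delta)$, and the entries of $\alpha_0\zeta/\|\zeta\|$ are $O(\tau/\|\zeta\|^2)=O(\delta^2\tau)$.

In the coordinates of (3.2),

$$u'=(Z'^TZ')^{-1}Z'^T(Y-r-\alpha_0Z_1).$$

The vector in the last parentheses has norm $O(\delta)$. It lies in $\operatorname{range}A_J+\mathbb RZ_1$, a space of dimension at most $2s+1$ that is conditionally independent of $Z'$. By Lemma 3.1(i), $Z'^T$ has norm $O(\sqrt{\beta/m})$ on this space, and $\|(Z'^TZ')^{-1}\|=O(1)$. Hence $u'=O(\delta\sqrt{\beta/m})$.

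Multiplying $Z'$ on the right by an orthogonal matrix preserves its law and leaves $Y$ and $\alpha_0$ unchanged. Thus the direction of $u'$ is uniform in $\zeta^\perp$, and

$$\|u_E\|_\infty=O\big(\delta^2\tau+\delta\sqrt{\ln m/m}\big)=o(\delta\tau).$$

Together with (4.13), this shows that $\mathcal L_s(u)=D\cup P_2=T_2$. The remaining assertions of the lemma follow from the definition of $x$, (4.9) and (4.10). □

We can now prove the converse of Theorem 3.1.

**Theorem 4.1.** *Let $A$ have independent $\mathcal N(0,1/m)$ entries. Assume (1.2), $s\ge(\ln N)^4$ and $\ln s=o(\ln N)$.*

*(i) If $m\le(1-\varepsilon)\sqrt{2s\beta}\ln N$, then w.h.p. there are an $s$-sparse $x$ and an $s$-sparse starting point for which CHTP with $y=Ax$ has exact period two and never reaches $x$. If also $m/(s\ln N)\to\infty$, they can be chosen so that $\|x^n-x\|\ge(1-o(1))\|x\|$ for all $n$.*

*(ii) If $m\le(1-\varepsilon)\sqrt{s\beta}\ln N$ and $m/(s\ln N)\to\infty$, then w.h.p. there is an $s$-sparse $x$ for which CHTP enters a cycle of period two from $x^0=0$.*

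*Proof.* In both cases $m^2\le2s\beta L^2\le2smL^2$, so $\ln m=o(L)$. Also $m/L^4\ge\beta/s\to\infty$. The asserted events are invariant under permutations of the columns. By Lemma 4.1, it suffices to prove them in a planted model satisfying (4.1).

If $m/(sL)\to\infty$, then $\delta\to0$, and both claims of (i) follow directly from Lemma 4.2 with $\mu=1$. For the remaining claims we add large entries to the signal.

Given $s'\le s$, reserve a set $H$ of $s-s'$ columns, with normalized indicator $\mathbf n$ (zero if $H$ is empty). Put

$$m':=m-|H|,\qquad N':=N-|H|,\qquad\beta':=\beta-|H|,\qquad\mu:=m'/m.$$

The primed parameters satisfy (1.2), with $\beta'\sim\beta$ and $\tau'\sim\tau$. Let $A'$ be the matrix $\mu^{-1/2}\Pi_HA_{H^c}$, written in an orthonormal basis of $(\operatorname{range}A_H)^\perp$.

Consider a signal $x=x'+M\mathbf n$, with $x'$ supported outside $H$. For any set containing $H$, the least-squares coefficients outside $H$ are those of the problem $(A',x')$. The coefficients on $H$ equal $M\mathbf n$ plus a vector independent of $M$. The gradient outside $H$ is $\mu$ times the gradient of the reduced problem. For large $M$, the iteration on supports containing $H$ therefore retains $H$ and acts on the other indices as the reduced iteration with step $\mu$.

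Suppose that the primed parameters satisfy (4.2). Plant the covariance of Lemma 4.2 on a set $J$ disjoint from $H$. Then $A'$ follows the planted model of that lemma, and we obtain a cycle on the supports $H\cup T_1$ and $H\cup T_2$.

*Proof of (i).* We have $\Lambda\ge2/(1-\varepsilon)^2$, so $(\beta\tau^2)^2=\Lambda\beta/s\to\infty$. Put

$$\varrho:=\max\{s/m,(\beta\tau^2)^{-1/2}\}\to0,\qquad s':=\min\{s,\lceil\varrho/\tau^2\rceil\}.$$

Then $\delta'\to0$. If $s'=s$, the rest of (4.2) is immediate. Otherwise $s'\tau^2\ge\varrho$, which gives $\Lambda'\to\infty$ and $1-\mu\le\varrho=o(\delta')$. Thus (4.2) holds in both cases.

*Proof of (ii).* Now $\Lambda\ge4/(1-\varepsilon)^2$ and $\delta\to0$. Take $s':=\lfloor(1-\varepsilon)s/2\rfloor$. Since $1-\mu\le s/m=o(\delta)$, condition (4.2) holds for the primed parameters.

Let $\mathbf w:=\sqrt{1+\varepsilon}\,\tau\mathbf 1_{T_1}$, and replace the planted block $A_J$ by $A_J+(A\mathbf n)\mathbf w^T$. This leaves $A'$ unchanged. The covariance on $J\cup H$, with $H$ ordered last, becomes

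$$\begin{pmatrix}\Sigma+\mathbf w\mathbf w^T&\mathbf w\mathbf n^T\\\mathbf n\mathbf w^T&I\end{pmatrix}.$$

The matrix $\mathbf w\mathbf w^T$ has diagonal entries $O(\tau^2)$ and columns of norm $o(\tau)$. Also $\|\mathbf w\|=O(\delta)$ and $\|\mathbf w\|^2/|H|\le(1-\varepsilon)\tau^2$. Thus (4.1) still holds.

On $J\cup H$, the vector $A^TA\mathbf n$ equals $\mathbf w+\mathbf n$ up to entrywise errors $O(\sqrt{\ln m/m})=o(\tau)$. Its $\beta$ largest moduli outside $J\cup H$ are $(1+o(1))\tau$, while $|H|^{-1/2}\gg\tau$. Starting from $x^0=0$ with $M$ large, we therefore get

$$U^1=H\cup T_1\cup E_0,$$

where $E_0$ indexes the $\beta-s$ largest moduli outside $J\cup H$. This set depends only on components in $\operatorname{range}A_H$, so it is independent of $A'$.

We compute the first fit in the reduced problem. Let $r:=A'(x'-x^{[1]})=O(1)$, let $\Pi'$ project onto $(\operatorname{range}A'_{T_1})^\perp$, and let $\dagger$ denote the pseudoinverse. Then

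$$u^1_{E_0}=(\Pi'A'_{E_0})^\dagger r,\qquad u^1_{T_1}=x^{[1]}-(A'_{T_1})^\dagger A'_{E_0}u^1_{E_0}.$$

The matrix $\Pi'A'_{E_0}$ is Gaussian given $A'_J$. So $u^1_{E_0}$ has norm $O(\sqrt{\beta/m})$ and uniform direction, and its entries are $o(\tau)$. Given $A'_J$ and $\Pi'A'_{E_0}$, the correction to $x^{[1]}$ is centered Gaussian with entry variances $O(1/m)$. Its entries are also $o(\tau)$.

All entries of $x^{[1]}$ on $T_1$ have modulus at least $(1-o(1))\tau$. Hence $T^1=H\cup T_1$, and the iteration has entered the cycle. □

## 5. Conclusions

Under (1.2), CHTP recovers all $s$-sparse signals from $(1+\varepsilon)\sqrt{2s\beta}\ln N$ noiseless Gaussian measurements. For $(\ln N)^4\le s\le N^{o(1)}$, this is the sharp threshold for recovery from every starting point. Failure just below it comes from two groups of correct indices that leave the candidate set in turn. Retaining the current support removes the failure on this scale.

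For the zero start, in the same sparsity range and with $m\gg s\ln N$, our results determine the order $\sqrt{s\beta}\ln N$ but leave the constant between $1$ and $\sqrt2$. Those examples use signals of large dynamic range. We have not treated noise or the sharp constant when $s$ is a power of $N$. The results are asymptotic and do not cover bounded ratios such as $\beta=1.1s$.
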